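# On uniformly convex functions and their conjugates: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The duality between uniform convexity of a function and uniform differentiability of its conjugate was studied by Zălinescu [11] in 1983. In 1994, Shioji [8, Theorem 1] proved it without reflexivity: a proper, lower semicontinuous, convex function $f$ on a real Banach space is uniformly convex exactly when its conjugate is uniformly Fréchet differentiable on the range of $\partial f$. His theorem contains three further equivalent conditions on subgradients. Azé and Penot [1] and Zălinescu [12, Section 3.5] developed this duality in terms of moduli and their conjugates.

The difficulty is the return to uniform convexity. All the other conditions concern points where $f$ has a subgradient, and it is not clear that such points exist. Shioji uses the biconjugate theorem to reach a growth condition. He then quotes a theorem of Brøndsted and Rockafellar [2, Theorem 2] to obtain a subgradient, and shows that its base point is close to a given midpoint.

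In this paper we prove the equivalence of all five conditions from completeness and the Hahn–Banach theorem alone. Two observations shorten the argument. First, the differentiability condition gives, for every $\varepsilon>0$, a $\delta>0$ such that

$$f(w)\ge f(x)+\langle x^\#,w-x\rangle+\delta(\|w-x\|-\varepsilon) \tag{1.1}$$

for all $(x,x^\#)\in\partial f$ and all $w$. When (1.1) is averaged over two points, the triangle inequality removes $x$ from the last term. So we never need to locate $x$. Second, the required subgradient comes from one Cauchy sequence and one separation, provided that a penalty coefficient $k$ is raised to $k+1$. This proves the part of the Brøndsted–Rockafellar theorem that we need, without their approximation lemma, approximate subgradients or a sum rule. Biconjugates and moduli are not needed either.

The contribution is this proof; the statements and the individual devices have precedents. The four easy implications follow [8], in a shortened standard form. The computation behind (1.1) also appears there and is credited to [11]. Averaging two subgradient inequalities is a familiar step, used in [8] as well. The Cauchy sequence is an inexact proximal iteration, which proves a weak form of Ekeland's principle [3]. Adding a multiple of a distance in order to find a suitable subgradient is an idea of Simons [9] (see [6, Section 2]). Lassonde [5] and Ivanov and Zlateva [4] use a squared norm similarly, and then apply the Brøndsted–Rockafellar lemma and the sum rule.

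## 2 Nonstandard analysis

The conditions in [8] are written with infinitesimals. This section serves only to identify them with ours, and is not used in the proof of Theorem 1.

Let $S$ be a set and let $\alpha,\beta:S\to[0,\infty]$. Write $a\simeq0$ if $a$ is infinitesimal. The statement

$$\alpha(s)\simeq0\ \text{ implies }\ \beta(s)\simeq0\qquad(s\in{}^*S) \tag{2.1}$$

is equivalent to the following: for every $\varepsilon>0$ there is $\delta>0$ such that

$$\alpha(s)\le\delta\ \text{ implies }\ \beta(s)\le\varepsilon\qquad(s\in S). \tag{2.2}$$

Indeed, (2.2) gives (2.1) by transfer. If (2.2) fails for some $\varepsilon$, choose $s_n\in S$ with $\alpha(s_n)\le1/n$ and $\beta(s_n)>\varepsilon$. A term with infinite index then violates (2.1). After adjusting $\varepsilon$ and $\delta$, we may also write (2.2) as "$\beta(s)\ge\varepsilon$ implies $\alpha(s)\ge\delta$".

## 3 Preliminaries

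Let $E$ be a real Banach space with dual $E^\#$, and let $f:E\to(-\infty,\infty]$ be proper and convex. Put $\operatorname{dom}f=\{x:f(x)<\infty\}$. We write $(x,x^\#)\in\partial f$ if $x\in\operatorname{dom}f$, $x^\#\in E^\#$ and

$$f(y)\ge f(x)+\langle x^\#,y-x\rangle\qquad(y\in E).$$

The set of all $x^\#$ occurring in such pairs is $R(\partial f)$. The conjugate of $f$ is $f^\#(p)=\sup_{y\in E}\{\langle p,y\rangle-f(y)\}$, $p\in E^\#$. Thus $f^\#(x^\#)=\langle x^\#,x\rangle-f(x)$ whenever $(x,x^\#)\in\partial f$.

We call $f$ *uniformly convex on $E$* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$f\Big(\frac{y+z}2\Big)\le\frac{f(y)+f(z)}2-\delta$$

whenever $y,z\in\operatorname{dom}f$ and $\|y-z\|\ge\varepsilon$.

We call $f^\#$ *uniformly Fréchet differentiable on* $Y\subset E^\#$ if two conditions hold. First, $f^\#$ is finite at all points within some fixed positive distance of $Y$. Second, for every $\varepsilon>0$ there is $\delta>0$ such that each $p\in Y$ admits $\xi\in E^{\#\#}$ with

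$$|f^\#(p+u)-f^\#(p)-\langle\xi,u\rangle|\le\varepsilon\|u\|\qquad(\|u\|\le\delta). \tag{3.1}$$

The Hahn–Banach theorem is used in the following two forms (see [7, Chapter 3]).

**(H1)** For $h\in E$ and $\delta>0$, there is $u\in E^\#$ with $\|u\|\le\delta$ and $\langle u,h\rangle=\delta\|h\|$.

**(H2)** If $U$ and $C$ are disjoint nonempty convex subsets of a normed space and $U$ is open, then there are a continuous linear functional $\Lambda$ and $b\in\mathbb R$ with $\Lambda<b$ on $U$ and $\Lambda\ge b$ on $C$.

## 4 Uniformly convex functions and their conjugates

We begin with the construction of subgradients. The statement is contained in [2, Theorem 2].

**LEMMA 1** (Brøndsted and Rockafellar). *Let $E$ be a real Banach space and let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. If $m\in\operatorname{dom}f$ and $r$ is a real number with $r<f(m)$, then some $(x,x^\#)\in\partial f$ satisfies*

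$$f(x)+\langle x^\#,m-x\rangle\ge r.$$

PROOF. Choose $\rho>0$ such that $f(y)>r$ for $\|y-m\|\le\rho$, and put $k=(f(m)-r)/\rho$. Then

$$f(y)+k\|y-m\|\ge r\qquad(y\in E). \tag{4.1}$$

This is clear if $\|y-m\|\le\rho$. Otherwise put $t=\rho/\|y-m\|$. Convexity gives $r<f(m+t(y-m))\le f(m)+t(f(y)-f(m))$, so $f(y)+k\|y-m\|>f(m)>r$.

The function $F(y)=f(y)+(k+1)\|y-m\|$ is lower semicontinuous, and $F\ge r$. Starting with $x_0=m$, we can therefore choose $x_{n+1}\in\operatorname{dom}f$ so that

$$F(x_{n+1})+\|x_{n+1}-x_n\|\le F(y)+\|y-x_n\|+2^{-n}\qquad(y\in E). \tag{4.2}$$

Taking $y=x_n$ and summing gives $\sum_n\|x_{n+1}-x_n\|\le F(m)-r+2$. Hence $x_n$ converges to some $x$. Letting $n\to\infty$ in (4.2), we obtain $F(x)\le F(y)+\|y-x\|$ for all $y$. In particular $F(x)<\infty$, and the continuous concave function

$$c(y)=F(x)-(k+1)\|y-m\|-\|y-x\|$$

satisfies $c\le f$ and $c(x)=f(x)$.

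Apply (H2) in $E\times\mathbb R$ to $U=\{(y,t):t<c(y)\}$ and $C=\{(y,t):t\ge f(y)\}$, and write $\Lambda(y,t)=\langle p,y\rangle+at$. Since $(x,f(x)-1)\in U$ and $(x,f(x))\in C$, we have $a>0$. So the affine function $\ell(y)=(b-\langle p,y\rangle)/a$ satisfies $c\le\ell\le f$. It follows that $\ell(x)=f(x)$, and hence $(x,x^\#)\in\partial f$ for $x^\#=-p/a$. Finally, by (4.1),

$$f(x)+\langle x^\#,m-x\rangle=\ell(m)\ge c(m)=f(x)+k\|x-m\|\ge r.\qquad\square$$

We now prove the main theorem. The conditions are numbered as in [8].

**THEOREM 1** (Shioji). *Let $E$ be a real Banach space and let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. The five conditions below are equivalent. Each of* (ii)–(v) *is to be preceded by "for every $\varepsilon>0$ there is $\delta>0$ such that, for all $(x,x^\#)\in\partial f$, $y\in E$ and $u\in E^\#$".*

(i) *$f$ is uniformly convex on $E$;*

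(ii) *$\|y-x\|\ge\varepsilon$ implies $f(y)\ge f(x)+\langle x^\#,y-x\rangle+\delta$;*

(iii) *$\|y-x\|\ge\varepsilon$ implies $f(y)\ge f(x)+\langle x^\#,y-x\rangle+\delta\|y-x\|$;*

(iv) *$0<\|u\|\le\delta$ and $f(y)\le f(x)+\langle x^\#+u,y-x\rangle$ imply $\|y-x\|\le\varepsilon$;*

(v) *$\|u\|\le\delta$ implies $f^\#(x^\#+u)\le f^\#(x^\#)+\langle u,x\rangle+\varepsilon\|u\|$.*

*Moreover,* (v) *holds if and only if $f^\#$ is uniformly Fréchet differentiable on $R(\partial f)$.*

PROOF. For $(x,x^\#)\in\partial f$, put

$$g(h)=f(x+h)-f(x)-\langle x^\#,h\rangle.$$

Then $g$ is convex, $g\ge0$ and $g(0)=0$. Its conjugate is

$$g^\#(u)=f^\#(x^\#+u)-f^\#(x^\#)-\langle u,x\rangle,$$

and likewise $g^\#\ge0$ and $g^\#(0)=0$. In each implication, we fix $\varepsilon>0$ and take the $\delta$ supplied by the hypothesis. It does not depend on $(x,x^\#)$.

(i) $\Rightarrow$ (ii). If $\|h\|\ge\varepsilon$ and $g(h)<\infty$, then (i), applied to $x$ and $x+h$, gives $0\le g(h/2)\le g(h)/2-\delta$. So $g(h)\ge2\delta$.

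(ii) $\Rightarrow$ (iii). If $\|h\|\ge\varepsilon$, convexity gives

$$g(h)\ge\frac{\|h\|}{\varepsilon}\,g\Big(\frac{\varepsilon h}{\|h\|}\Big)\ge\frac\delta\varepsilon\|h\|.$$

(iii) $\Rightarrow$ (iv). If $\|u\|\le\delta/2$ and $\|h\|\ge\varepsilon$, then $\langle u,h\rangle<\delta\|h\|\le g(h)$. So (iv) holds with $\delta/2$.

(iv) $\Rightarrow$ (v). Let $0<\|u\|\le\delta$. Whenever $\langle u,h\rangle-g(h)\ge0$, (iv) gives $\|h\|\le\varepsilon$, and so $\langle u,h\rangle-g(h)\le\varepsilon\|u\|$. Hence $g^\#(u)\le\varepsilon\|u\|$.

(v) $\Rightarrow$ (i). Given $h$, take $u$ as in (H1). Then

$$g(h)\ge\langle u,h\rangle-g^\#(u)\ge\delta(\|h\|-\varepsilon),$$

which is (1.1). Let $y,z\in\operatorname{dom}f$ with $\|y-z\|\ge4\varepsilon$, and put $m=(y+z)/2\in\operatorname{dom}f$. Average (1.1) at $w=y$ and $w=z$. Since $\|y-x\|+\|z-x\|\ge4\varepsilon$, we get

$$\frac{f(y)+f(z)}2\ge f(x)+\langle x^\#,m-x\rangle+\delta\varepsilon$$

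for every $(x,x^\#)\in\partial f$. By Lemma 1, the left side is at least $f(m)+\delta\varepsilon$. As $\varepsilon$ was arbitrary, (i) follows.

It remains to prove the last assertion. Condition (v) says that $0\le g^\#(u)\le\varepsilon\|u\|$ for $\|u\|\le\delta$. This gives the required finiteness of $f^\#$, and (3.1) with $p=x^\#$ and $\xi=x$. Conversely, adding (3.1) at $p=x^\#$ for $u$ and $-u$ gives $g^\#(u)+g^\#(-u)\le2\varepsilon\|u\|$. Both terms are nonnegative, so (v) follows. $\square$

**REMARK 1.** Conditions (ii)–(v) of [8] are the following instances of (2.1). In each case $S$ consists of the pairs $(x,x^\#)\in\partial f$ together with the indicated variables.

| Condition | Variables | $\alpha$ | $\beta$ |
|---|---|---|---|
| (ii) | $h$ | $g(h)$ | $\lVert h\rVert$ |
| (iii) | $h\ne0$ | $g(h)/\lVert h\rVert$ | $\lVert h\rVert$ |
| (iv) | $h$ and $u\ne0$ with $g(h)\le\langle u,h\rangle$ | $\lVert u\rVert$ | $\lVert h\rVert$ |
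| (v) | $u\ne0$ | $\lVert u\rVert$ | $g^\#(u)/\lVert u\rVert$ |

By Section 2, they are equivalent to the conditions stated above. Here the inequalities in (ii) and (iii) of [8] mean that the two sides differ by a positive, non-infinitesimal amount. The domain inclusion in (v) of [8] is printed with $\operatorname{dom}f$, but concerns $\operatorname{dom}f^\#$; it is included in the finiteness of $\beta$.

**REMARK 2.** Under the conditions of Theorem 1, $R(\partial f)=E^\#$, so the differentiability is uniform on the whole dual (compare [12, Section 3.5]). Indeed, if $f^\#(p)<\infty$, then $f-p$ is uniformly convex and bounded below. Its minimizing sequences are therefore Cauchy, so it has a minimizer and $p\in R(\partial f)$. Thus $R(\partial f)=\operatorname{dom}f^\#$. This set is nonempty by Lemma 1. By (v), it is stable under adding a ball of fixed radius, so it equals $E^\#$.

**REMARK 3.** The existence of subgradients cannot be bypassed, because the theorem implies it. Suppose that a proper, lower semicontinuous, convex function $f$ on a normed space $E$ has $\partial f=\emptyset$. Then $(x,t)\mapsto f(x)$ on $E\times\mathbb R$ satisfies (ii)–(v) vacuously, and it is not uniformly convex. Such functions exist on incomplete spaces [10], so completeness cannot be dropped from Theorem 1.
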